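# Correlation Clustering on Pure Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlation clustering chooses its own number of clusters, so it also acts as a rule for model selection. We determine what this rule selects when the data have no structure. For $n$ objects with independent, centered similarity scores, we prove that with high probability every optimal clustering has $(\log n)^{1+o(1)}$ clusters. We also prove that allowing only $k$ clusters loses a fraction $\exp(-k^{1+o(1)})$ of the optimum. In particular, no fixed number of clusters is asymptotically optimal. For community detection with a constant null model, this gives a negative answer to the question of whether boundedly many communities suffice in a random graph. The proof combines a bound on the number of sets that can be deleted cheaply with a shift of the weights that preserves a constrained optimum.

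## 1 Introduction

In correlation clustering, each pair of objects carries a positive or negative score, and the goal is to find a partition that maximizes the total score inside clusters [1]. The number of clusters is an output of the optimization. To interpret this number, one needs to know how it behaves when the scores are pure noise.

This question has a long history in community detection. Reichardt and Bornholdt [17] score a pair of vertices by its adjacency minus its edge probability under a null model. A constant null model gives correlation clustering with independent scores on a random graph, and a degree-corrected one gives modularity. Assuming parts of equal size, they predicted that a random graph is best divided into five parts [18]. McDiarmid and Skerman [13] amended this to the conjecture that some fixed number of parts is asymptotically optimal for modularity. For independent scores, we know of no earlier result that decides whether the optimal number of clusters stays bounded.

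**Our Contributions**: We prove that it does not, and we find its order of growth up to powers of $\log\log n$. With high probability, the number of clusters in every optimal clustering lies between
$$\frac{\log n}{(\log\log n)^{O(1)}}\qquad\text{and}\qquad(1+o(1))\log_2 n .$$
The relative loss from allowing only $k$ clusters lies between $\exp(-k(\log k)^{O(1)})$ and $O(e^{-k/2})$. The standard merging argument gives only the upper bound $O(1/k)$. Our results hold for every centered subgaussian distribution, including uniformly random "similar" and "dissimilar" labels.

## 2 Problem Statement

Let $V=\{1,\dots,n\}$, and let $W$ be a symmetric matrix with zero diagonal. The weights $W_{ij}$ for $i<j$ are independent samples from a fixed subgaussian law with mean $0$ and variance $1$. The positive constants $c,C$ depend only on this law and may change between uses. Logarithms are natural, and "with high probability" refers to $n\to\infty$.

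Write $W(A,B)=\sum_{i\in A,j\in B}W_{ij}$. The *score* of a set is $W(A)=\frac12W(A,A)$. We write $W_U$ for the principal submatrix on $U$ and $\|W_U\|$ for its operator norm.

A *labeling* is a map $\sigma:V\to\{0,1,2,\dots\}$. Its *clusters* are the nonempty sets $\sigma^{-1}(a)$ with $a\ge1$, and vertices labeled $0$ are *unassigned*. A *clustering* has no unassigned vertices. A *$k$-labeling* takes values in $\{0,\dots,k\}$. The objective is
$$H(\sigma)=\sum_{a\ge1}W(\sigma^{-1}(a)).$$
For $\pm1$ weights, $H$ is the number of agreements minus the number of negative pairs. We use three optimal values:

- $\mathrm{OPT}$ is the maximum of $H$. It is attained by a clustering, because singletons have score zero.
- $\mathrm{OPT}_k$ is the maximum over clusterings with at most $k$ clusters.
- $M_k(U)$ is the maximum over $k$-labelings that leave $U$ unassigned, and $M_k=M_k(\varnothing)$.

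Thus $\mathrm{OPT}_k\le M_k\le \mathrm{OPT}$. The *deficit* of $\sigma$ is $\mathrm{OPT}-H(\sigma)$.

**Local moves.** Put $h_\sigma(v,a)=W(v,\sigma^{-1}(a))$ for $a\ge1$, and $h_\sigma(v,0)=0$. Giving $v$ the label $a$ costs
$$g_\sigma(v,a)=h_\sigma(v,\sigma(v))-h_\sigma(v,a).$$
The *margin* of $v$ is $g_\sigma(v)=\min_{a\ne\sigma(v)}g_\sigma(v,a)$. The minimum includes unused labels, so unassigned vertices have margin at most $0$. With $x_a=\mathbf 1_{\sigma'=a}-\mathbf 1_{\sigma=a}$, expanding the quadratic form gives
$$H(\sigma')-H(\sigma)=-\sum_v g_\sigma(v,\sigma'(v))+\frac12\sum_{a\ge1}x_a^TWx_a. \tag{1}$$

**Concentration and universality.** Let $F$ be the maximum of $H$ over a fixed family of at most $e^m$ labelings. Changing one weight by $x$ changes $F$ by at most $|x|$, so the Efron–Stein inequality gives
$$\operatorname{Var}F\le n^2. \tag{2}$$
If $\mathbb E|W_{ij}|^3\le\mu$, then replacing the weights by standard Gaussians changes $\mathbb EF$ by
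$$O\big((\mu n^2)^{1/3}m^{2/3}\big), \tag{3}$$
with an absolute implied constant. This is Lindeberg's argument, as used for spin glasses in [3]. The function $\beta^{-1}\log\sum_\sigma e^{\beta H(\sigma)}$ is within $m/\beta$ of $F$, and its third derivative in each weight is $O(\beta^2)$. Replacing the weights one at a time changes its mean by $O(\mu n^2\beta^2)$, and optimizing $\beta$ gives (3).

## 3 Theoretical Results

We work with an integer parameter $L$ satisfying $L_0\le L\le\lceil\log n\rceil$, where $L_0$ is a large constant. Inequalities that hold for all large $L$ are used without comment. Set
$$s_0=\lceil ne^{-L}\rceil,\qquad P=L^{50},\qquad Q=(\log L)^{12}.$$
For $u\ge s_0$, there are at most $e^{(L+1)u}$ subsets of $V$ of size at most $u$.

A union bound controls every set of size at least $s_0$ up to powers of $P$. The main technical step is to replace $P$ by the much smaller $Q$ for the sets that occur in good solutions. Both the upper and the lower bound rely on this improvement.

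### 3.1 Regular Sets

Call a set $U$ of size $u$ *$\lambda$-regular* if both of the following hold:

1. $\|W_U\|\le\lambda\sqrt u$.
2. Either $u<\lambda$, or some $A\subseteq U$ has $W(A)\ge u^{3/2}/\lambda$.

This property depends only on $W_U$, and it becomes weaker as $\lambda$ grows.

**Lemma 1.** *If $\Lambda$ is at least a large constant, then a fixed set of size $u$ fails to be $\Lambda^{11}$-regular with probability at most $e^{-3\Lambda u}$.*

*Proof.* The standard norm bound for subgaussian matrices [20, Section 4.4] gives $\|W_U\|\le\Lambda\sqrt u$, except with probability $e^{-c\Lambda^2u}$.

Suppose $u\ge\Lambda^{11}$. Put $q=\lceil\Lambda^8\rceil$ and $m=\lfloor u/(2q)\rfloor\ge u/(4q)$. Fix disjoint sets $X_1,\dots,X_q\subseteq U$ of size $m$, and let $Y$ be the rest of $U$. Define
$$Y_i=\{v\in Y:W(v,X_i)\ge\sqrt m/2\}.$$
The events $v\in Y_i$ are independent. Since $m\ge\Lambda^3/8$, each has probability at least $1/4$ by the central limit theorem. Hence, except with probability $e^{-c\Lambda^2u}$,
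$$\sum_i|Y_i|\ge \frac{qu}{16}\qquad\text{and}\qquad\Big|\sum_iW(X_i)\Big|\le\Lambda m\sqrt{qu}.$$

Choose $i$ uniformly. Form $A$ from $X_i$ by adding each vertex of $Y_i$ independently with probability $\beta=\Lambda^{-2}q^{-1/2}$. Using $|W(Y_i)|\le\Lambda u^{3/2}$, the expected score of $A$ is at least
$$u^{3/2}\Big(-\frac{\Lambda}{q^{3/2}}+\frac{\beta}{64\sqrt q}-\beta^2\Lambda\Big)\ge\frac{u^{3/2}}{\Lambda^3q}\Big(\frac\Lambda{64}-2\Big)\ge\frac{u^{3/2}}{\Lambda^{11}}.\qquad\square$$

Let $\mathcal G$ be the event that every set of size at least $s_0$ is $L^{11}$-regular. Since $Ls_0\ge\log n$, a union bound gives $\Pr(\mathcal G^c)\le e^{-Ls_0}\le1/n$.

On $\mathcal G$, suppose that $|Z|\le D$ and $D\ge s_0$. Enlarging $Z$ if necessary, we see that for all disjoint $A_1,A_2,\ldots\subseteq Z$,
$$\|W_Z\|\le L^{11}\sqrt D,\qquad \sum_i|W(A_i)|\le\tfrac12L^{11}D^{3/2}. \tag{4}$$

**Lemma 2.** *Let $\sigma$ be an optimal clustering or a maximizer for $M_k$, and let $s,\lambda\ge1$. Suppose that every union of its clusters with at least $s$ vertices is $\lambda$-regular. Then its clusters of size at most $s$ cover at most $\lambda^4s$ vertices. In particular, at most $2\lambda^4$ clusters have size in $[s/2,s]$.*

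*Proof.* Suppose that these clusters cover a set $U$ of size $u>\lambda^4s$. Group them into unions of size between $s$ and $3s$. The norm bound on each group shows that their total score is at most $\lambda\sqrt s\,u$. Some $A\subseteq U$ has score at least $u^{3/2}/\lambda>\lambda\sqrt s\,u$. Replacing these clusters by $A$ increases $H$ without using more positive labels, a contradiction. $\square$

The next lemma says that a good labeling has few vertices of small margin, and that nearby good labelings differ mainly on such vertices.

**Lemma 3.** *Assume $\mathcal G$, let $k<P$, and let $\sigma,\sigma'$ be $k$-labelings.*

*(a) If $t\ge\sqrt{s_0}$ and $\sigma$ has deficit at most $t^3$, then at most $P^5t^2$ vertices have margin at most $t$.*

*(b) If $\sigma,\sigma'$ differ on at most $D$ vertices, where $D\ge s_0$, and $\sigma'$ has deficit at most $D^{3/2}$, then*
$$\sum_v g_\sigma(v,\sigma'(v))_+\le3PD^{3/2}.$$

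*Proof.* (a) Each such vertex can move at cost at most $t$ to a different label in $\{1,\dots,k+1\}$, because moving to $0$ or to any unused label costs the same as moving to $k+1$. If the claim fails, then $z>P^3t^2$ of these vertices share both their current label and their target label. Some subset $A$ of them has $W(A)\ge z^{3/2}/P$. When we move $A$, the quadratic term in (1) is $W(A)$ or $2W(A)$. The gain is therefore at least $z^{3/2}/P-zt>t^3$, a contradiction.

(b) Obtain $\sigma''$ from $\sigma'$ by restoring the label $\sigma(v)$ wherever $g_\sigma(v,\sigma'(v))>0$. Apply (1) to both $\sigma'$ and $\sigma''$. By (4), each quadratic term has absolute value at most $PD^{3/2}$. Hence
$$D^{3/2}\ge H(\sigma'')-H(\sigma')\ge\sum_v g_\sigma(v,\sigma'(v))_+-2PD^{3/2}.\qquad\square$$

### 3.2 Few Sets Are Cheap to Delete

**Theorem 4.** *Fix $k<P$ and an integer $u\in[s_0,n]$. Let*
$$\mathcal N=\{U:\ |U|\le u,\ M_k(U)\ge \mathrm{OPT}-P^3u^{3/2}\}.$$
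*The probability that $\mathcal G$ holds and $|\mathcal N|>P^{170u}$ is at most $1/P$.*

*Proof.* Put $T=P^3\sqrt u$. Define a distribution on sets of size at most $u$ by
$$\pi(U)\propto e^{M_k(U)/T}.$$
Let $\sigma_U$ be the first maximizer for $M_k(U)$ in a fixed order on labelings. Call $U$ *typical* if $\sigma_U$ has deficit at most $4LTu$, and note that $4LTu\le T^3$. On the event $\mathcal E=\mathcal G\cap\{\mathcal N\ne\varnothing\}$, the atypical sets have total $\pi$-mass at most
$$e^{(L+1)u}\,e^{-4Lu+u}\le 1/8.$$

Let $d(\sigma,\sigma')$ be the Hamming distance, minimized over permutations of the labels $1,\dots,k$. Given $W$, draw $U,U'$ independently from $\pi$. The first three steps prove that, for every integer $D\ge T^2$,
$$\Pr\big(\mathcal E,\ U\text{ and }U'\text{ typical},\ D/2<d(\sigma_U,\sigma_{U'})\le D\big)\le P^{21}T/\sqrt D. \tag{5}$$
The fourth step turns this into a count.

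**Step 1: Weighting the vertices.** Put $t=12P\sqrt D$ and $N=P^8D$. For a $k$-labeling $\sigma$, define
$$w_v=\max\Big\{e^{-g_\sigma(v)_+/t},\ \min\Big(1,\frac D{|\sigma^{-1}(\sigma(v))|}\Big)\Big\},\qquad \chi_v=w_v\min\Big(1,\frac N{\sum_iw_i}\Big).$$
We always have $\chi\in[0,1]^n$ and $\sum_v\chi_v\le N$. If $\mathcal G$ holds and $\sigma=\sigma_U$ for a typical $U$, then Lemma 3(a) gives
$$\sum_vw_v\le PD+\sum_{j\ge1}e^{-(j-1)}P^5(jt)^2\le N,$$
so $\chi=w$ in that case.

Changing one entry of $W$ by $x$ changes each margin by at most $|x|$. It therefore changes each product $\chi_i\chi_j$ by a factor of at most $e^{4|x|/t}$.

**Step 2: Resampling one pair.** Let $W'$ be an independent copy of $W$. Fix $\alpha\in(0,1)$ such that
$$\theta=\Pr(\alpha\le W_{ij}-W'_{ij}\le1/\alpha)>0.$$
Let $\varepsilon_{ij}$ be the sign of $W_{ij}-W'_{ij}$ if its absolute value lies in $[\alpha,1/\alpha]$, and $0$ otherwise. Let $I^\pm$ be the matrices with zero diagonal and off-diagonal entries $\mathbf 1\{\varepsilon_{ij}=\pm1\}-\theta$.

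For a matrix $Y$, put $\Gamma(Y)=\max_{|A|,|B|\le N}|Y(A,B)|$. Hoeffding's inequality and a union bound give
$$\mathbb E\,\Gamma(Y)\le LN^{3/2}\qquad\text{for }Y\in\{\varepsilon,I^+,I^-\}.$$
A vector in $[0,1]^n$ with sum at most $N$ is a convex combination of indicators of sets of size at most $N$. Thus $|x^TYx'|\le\Gamma(Y)$ for any two such vectors.

Let $y_{ij}(\sigma)=1$ if $i$ and $j$ share a cluster, and $-1$ otherwise. For a pair $\omega=(U,\sigma)$, let $p_\omega(W)=\pi(U)\mathbf 1\{\sigma=\sigma_U\}$. Consider
$$J=\mathbb E\sum_\omega p_\omega\sum_{i<j}\chi_i\chi_j\,\varepsilon_{ij}\,y_{ij}(\sigma).$$
Splitting the inner sum by clusters bounds it by $(k+\frac12)\Gamma(\varepsilon)$. Hence $J\le P^{14}D^{3/2}$.

To bound $J$ from below, fix $\omega$ and $e=ij$, and put $F=p_\omega\chi_i\chi_j$. Let $W^e$ be $W$ with $W_e$ replaced by $W'_e$. Exchanging $W_e$ and $W'_e$ shows that the corresponding term of $J$ equals
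$$\mathbb E\big[\mathbf 1\{\varepsilon_e=y_e(\sigma)\}\,(F(W)-F(W^e))\big].$$

Assume $\varepsilon_e=y_e(\sigma)$. Passing from $W^e$ to $W$ leaves $H(\tau)-H(\sigma)$ unchanged if $y_e(\tau)=y_e(\sigma)$, and lowers it by at least $\alpha$ otherwise. So if $\sigma=\sigma_U$ under $W^e$, the same holds under $W$. In that case, under either matrix,
$$1/p_\omega=\sum_{U'}e^{(M_k(U')-H(\sigma))/T}.$$
Under $W^e$, bound each $M_k(U')$ from below using the labeling $\sigma_{U'}$ chosen under $W$. This gives
$$p_\omega(W^e)\le\frac{p_\omega(W)}{1+\alpha q_e/T},\qquad q_e=\pi\{U':y_e(\sigma_{U'})\ne y_e(\sigma)\},$$
where $q_e$ is computed under $W$. The inequality is trivial when $p_\omega(W^e)=0$. Together with Step 1, it yields
$$F(W)-F(W^e)\ge F(W)\Big(\frac{\alpha q_e}{2T}-\frac8{\alpha t}\Big).$$

Now define, with $\chi$ computed from $\sigma_U$,
$$\Phi=\sum_{i<j}\chi_i\chi_j\,\mathbf 1\{\varepsilon_{ij}=y_{ij}(\sigma_U)\ne y_{ij}(\sigma_{U'})\}.$$
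Summing over $\omega$ and $e$ gives
$$\mathbb E\Phi\le\frac{2T}\alpha\Big(J+\frac{4N^2}{\alpha t}\Big)\le P^{16}TD^{3/2}. \tag{6}$$

**Step 3: Distant labelings make $\Phi$ large.** Assume the event in (5). Write $\sigma=\sigma_U$, and let $\sigma'$ be $\sigma_{U'}$ with its labels permuted to attain the distance. By Lemma 3(b), at most $D/4$ vertices have $g_\sigma(v,\sigma'(v))>t$. So at least $D/4$ vertices have $\sigma(v)\ne\sigma'(v)$ and margin at most $t$.

Write $V_{ab}=\{v:\sigma(v)=a,\ \sigma'(v)=b\}$. Some cell $A=V_{ab}$ with $a\ne b$ contains at least $D/(4P^2)$ of these vertices. Each has weight at least $1/e$, so the total weight of $A$ satisfies $\chi(A)\ge D/(16P^2)$.

If $a=0$ or $b=0$, put $B=A$. Otherwise, let $B$ be the larger of $V_{aa}$ and $V_{bb}$. Swapping $a$ and $b$ in $\sigma'$ cannot reduce the distance, so $|B|\ge|A|/2$. The cluster of $\sigma$ containing $B$ has at most $|B|+D$ vertices, and therefore
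$$\chi(B)\ge\frac{|B|D}{|B|+D}\ge\frac D{16P^2}.$$

In both cases, $y_{ij}(\sigma)$ is constant over distinct $i\in A$ and $j\in B$, and $y_{ij}(\sigma')$ takes the opposite value. It follows that
$$2\Phi+N+\Gamma(I^+)+\Gamma(I^-)\ge\theta\,\chi(A)\chi(B)\ge\frac{\theta D^2}{256P^4}.$$
The left side is always nonnegative, and by (6) its mean is at most $3P^{16}TD^{3/2}$. Markov's inequality proves (5).

**Step 4: Counting.** Put $D_0=P^{46}T^2=P^{52}u$. Summing (5) over $D=2^jD_0$ for $j\ge1$ gives at most $3P^{-2}$. So on $\mathcal E$, outside an event of probability $1/P$, the typical pairs at distance greater than $D_0$ have $\pi\otimes\pi$-mass at most $1/8$.

There is then a typical $U_0$ for which the family
$$\mathcal F=\{U'\text{ typical}:d(\sigma_{U_0},\sigma_{U'})\le D_0\}$$
has $\pi(\mathcal F)\ge1/2$. Let $Z$ be the set of vertices whose margin in $\sigma_{U_0}$ is at most $t_1=3P^{80}\sqrt u$. Lemma 3(a) gives $|Z|\le9P^{165}u$.

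For $U'\in\mathcal F$, each $v\in U'\setminus Z$ has $\sigma_{U'}(v)=0$ and $g_{\sigma_{U_0}}(v,0)>t_1$. By Lemma 3(b), there are at most $3PD_0^{3/2}/t_1=u/P$ such vertices. Therefore
$$|\mathcal F|\le(9eP^{165})^u\,(enP/u)^{u/P}\le P^{166u}.$$
Finally, since $\pi(\mathcal F)\ge 1/2$,
$$|\mathcal N|e^{-u}\le\sum_{|U|\le u}e^{(M_k(U)-\mathrm{OPT})/T}\le2|\mathcal F|.\qquad\square$$

Theorem 4 reduces the cost of a union bound from $O(L)$ to $O(\log L)$ per vertex. The family $\mathcal N$ depends on $W$, but a resampling argument overcomes this. Call $U$ *cheap* for $k$ if
$$|U|\ge s_0\qquad\text{and}\qquad M_k(U)\ge \mathrm{OPT}-P^2|U|^{3/2}.$$

**Corollary 5.** *Fix $k<P$. With probability at least $1-2/L$, the event $\mathcal G$ holds and every cheap set is $Q$-regular.*

*Proof.* Fix $u\in[s_0,n]$. Define $\mathcal N'$ like $\mathcal N$, with $2P^2$ in place of $P^3$. For a set $U$ with $u/2<|U|\le u$, let $\mathcal B_U$ be the event that $\mathcal G$ holds, $|\mathcal N|\le P^{170u}$, and $U$ is cheap but not $Q$-regular.

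Obtain $\widetilde W$ by resampling the block $W_U$. Independently of $W$, the new block has norm at most $P\sqrt u$ with probability at least $1/2$. If this happens and $\mathcal B_U$ holds, then every value of $H$ changes by at most $Pu^{3/2}$. Hence $U\in\mathcal N'(\widetilde W)\subseteq\mathcal N(W)$.

The old block is independent of $\widetilde W$, and $\widetilde W$ has the law of $W$. Lemma 1 with $\Lambda=(\log L)^{12/11}$ therefore gives
$$\Pr(\mathcal B_U)\le2e^{-\Lambda u}\Pr\big(U\in\mathcal N',\ |\mathcal N'|\le P^{170u}\big).$$
The sum over $U$ is at most $2e^{-\Lambda u}P^{170u}\le1/P$. Apply this bound and Theorem 4 to the at most $2L$ values $u=\min(2^js_0,n)$. $\square$

### 3.3 Bounding the Number of Clusters

**Theorem 6.** *Let $\delta>0$ and $L\ge L_0(\delta)$. With probability at least $1-3/L$, the event $\mathcal G$ holds and every optimal clustering has at most $(1+\delta)L/\log2$ clusters of size at least $s_0$. Its other clusters cover at most $L^{44}s_0$ vertices.*

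*Proof.* Assume the event of Corollary 5 for $k=P-1$, and take any optimal clustering.

**Step 1: Unions of clusters are regular.** Apply Lemma 2 with $\lambda=L^{11}$. The clusters smaller than $s_0$ cover at most $L^{44}s_0$ vertices, and there are at most $4L^{45}<P$ other clusters.

Let $U$ be a union of clusters with $|U|\ge s_0$. By (4), unassigning $U$ and all clusters smaller than $s_0$ loses at most $L^{11}|U|^{3/2}+L^{77}s_0^{3/2}$. Thus $U$ is cheap, and hence $Q$-regular.

Let $S$ be a smallest cluster among those of size at least $s_0$, and put $s=|S|$. By Lemma 2 with $\lambda=Q$, only $O(Q^4\log L)=o(L)$ clusters have size in $[s,L^4s]$.

**Step 2: Counting the larger clusters.** For each set $S\subseteq V$, choose an optimal clustering $\tau_S$ of $V\setminus S$ with as many clusters of size at least $L^4|S|$ as possible. Make this choice using only the weights inside $V\setminus S$.

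Suppose that our clustering has at least $j=\lceil(1+\delta/2)L/\log2\rceil$ clusters of size at least $L^4s$. Its restriction to $V\setminus S$ is optimal there. So $\tau_S$ also has at least $j$ such clusters, and $\tau_S$ together with $S$ is globally optimal.

No single move improves this clustering. Hence, for every $v\in S$ and every cluster $B$ of $\tau_S$,
$$W(v,S)\ge\max\{0,W(v,B)\}.$$
Since $\sum_{v\in S}W(v,S)\le Qs^{3/2}$, at least $(1-Q/L)s$ vertices of $S$ satisfy $W(v,B)\le L\sqrt s$ for all $B$.

For a fixed set $S$, the variables $W(v,B)$ are independent given $\tau_S$. If $|B|\ge L^4s$, the Berry–Esseen theorem gives $\Pr(W(v,B)\le L\sqrt s)\le\frac12+C/L$. The probability that any such $S$ exists is therefore at most
$$\sum_{s\ge s_0}e^{(L+1)s}\,2^s\Big(\frac12+\frac CL\Big)^{j(1-Q/L)s}\le\sum_{s\ge1}e^{-\delta Ls/4}\le\frac1L.\qquad\square$$

### 3.4 No Fixed Number of Clusters Suffices

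In this subsection the weights are standard Gaussians, and $\Delta_k=\mathbb E(\mathrm{OPT}-M_k)$. We show that a best $k$-labeling leaves many vertices unassigned in expectation. These vertices then contain a profitable new cluster.

The tool is a direction in which the weights can move without changing a constrained optimum. Fix a vertex $v$ and a $k$-labeling $\sigma$ that assigns $v$ and has $k$ clusters, each of size at least $3$. Let $C_1,\dots,C_k$ be its clusters with $v$ removed, and put $n_a=|C_a|$. Define a symmetric matrix $\Psi$ with zero diagonal by
$$\Psi_{ij}=\begin{cases}1/\binom{n_a}2& i,j\in C_a,\\[2pt] -2/(n_an_b)& i\in C_a,\ j\in C_b,\ a\ne b,\\[2pt] -1/n_a& i=v,\ j\in C_a,\end{cases}$$
with zeros on all remaining pairs.

**Lemma 7.** *For the weights $\Psi$, the labeling $\sigma$ is optimal among all $k$-labelings that assign $v$.*

*Proof.* For a set $A$, put $x_a=|A\cap C_a|/n_a$ and $z=\sum_ax_a$. Then
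$$\Psi(A)\le\sum_ax_a^2-\sum_{a\ne b}x_ax_b-z\mathbf 1_{v\in A}\le2\min(z,z^2)-z^2-z\mathbf 1_{v\in A}\le1-\mathbf 1_{v\in A}.$$
The last inequality follows by treating $z\le1$ and $z\ge1$ separately. So a $k$-labeling that assigns $v$ has value at most $k-1$, and $\sigma$ attains this value. $\square$

**Theorem 8.** *Let $L_0\le L\le\frac1{10}\log n$ and $1\le k<P$. If $\Delta_{k-1}\ge e^{-L}n^{3/2}$, then*
$$\Delta_k\ge e^{-Q^{21}}\Delta_{k-1}.$$

*Proof.* Write $\Delta=\Delta_{k-1}$, so that $\Delta\ge n^{7/5}$. We may assume $\Delta_k\le\Delta/2$. Put
$$r=(\Delta/P)^{2/3}\ge ne^{-2L/3}P^{-2/3}\ge s_0.$$

**Step 1: The structure of a best $k$-labeling.** Let $\sigma$ attain $M_k$. With probability at least $1/2$, all of the following hold:

(i) The event of Corollary 5 occurs.

(ii) $\mathrm{OPT}-M_k\le\Delta$ and $M_k-M_{k-1}\ge\Delta/4$.

(iii) Any distinct clusters $A,B$ of $\sigma$ with $|A|\ge s_0$ and $|B|\ge2$ satisfy $\sum_{i\in A}|W(i,B)|\le L|A|\sqrt{|B|}$.

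Property (ii) follows from (2) and Chebyshev's inequality. For (iii), the clusters other than $A$ form a maximizer for $M_{k-1}(A)$. For fixed $A$, the nonsingleton clusters of such a maximizer are almost surely unique, and they are independent of the weights touching $A$. A union bound over $A$, these clusters, and sign patterns on $A$ bounds the failure probability by
$$\sum_{m\ge s_0}e^{(L+1)m}\,P\,2^me^{-L^2m/2}\le1/L.$$

Assume (i)–(iii). By (ii), $\sigma$ has $k$ clusters, each with score at least $\Delta/4$. By (4), each has more than $r$ vertices. Every nonempty union $U$ of clusters satisfies
$$\mathrm{OPT}-M_k(U)\le\Delta+P|U|^{3/2}\le2P|U|^{3/2},$$
so it is cheap and hence $Q$-regular.

Let $S$ be a smallest cluster and put $s=|S|$. Call a cluster *small* if it has at most $P^5s$ vertices, and *large* otherwise. By Lemma 2, there are $O(Q^4\log P)\le Q^5$ small clusters.

**Step 2: The cost of a shift.** For $v\in S$, form $C_a$, $n_a$ and $\Psi$ as above. The count of small clusters gives
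$$\sum_an_a^{-1/2}\le2Q^5/\sqrt s,\qquad\sum_an_a^{-1}\le3Q^5/s.$$
We take inner products over pairs $i<j$. Then $\langle\Psi,\Psi\rangle\le6Q^5/s$, and
$$\langle W,\Psi\rangle=\sum_a\frac{W(C_a)}{\binom{n_a}2}-\sum_{a\ne b}\frac{W(C_a,C_b)}{n_an_b}-\sum_a\frac{W(v,C_a)}{n_a}.$$
We bound the three sums in absolute value.

- By regularity, the $a$-th term of the first sum is at most $2Q/\sqrt{n_a}$. The total is at most $4Q^6/\sqrt s$.
- In the second sum, a pair of small clusters contributes at most $3Q/\sqrt s$, by regularity of their union. A pair that includes a large cluster contributes at most $2L/\sqrt{P^5s}$, by (iii). The total is at most $(3Q^{11}+1)/\sqrt s$.
- In the third sum, average $|W(v,C_a)|/n_a$ over $v\in S$. A small cluster contributes at most $2Q/\sqrt s$, by regularity of its union with $S$. A large one contributes at most $L/\sqrt{P^5s}$, by (iii). The averaged total is at most $(2Q^6+1)/\sqrt s$.

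Thus at least half of the vertices $v\in S$ have $\sum_a|W(v,C_a)|/n_a\le Q^7/\sqrt s$. With $t=Q^7\sqrt s$, each of these vertices satisfies
$$W(v,S)<t,\qquad t\langle W,\Psi\rangle+\tfrac12t^2\langle\Psi,\Psi\rangle\le Q^{20}. \tag{7}$$

**Step 3: Shifting inside a cone.** Fix $v$. Let $\mathcal C$ range over families of $k$ disjoint sets of size at least $3$, one of which, called $S$, contains $v$. The family determines both $\Psi$ and $t=Q^7\sqrt{|S|}$.

Let $K_{v,\mathcal C}$ be the cone of weight matrices for which $\mathcal C$ is optimal among $k$-labelings that assign $v$. For fixed $v$, distinct cones intersect in sets of measure zero. Let $E_{v,\mathcal C}\subseteq K_{v,\mathcal C}$ be the subset on which (7) holds. Steps 1 and 2 show that
$$\sum_v\sum_{\mathcal C}\Pr(E_{v,\mathcal C})\ge r/4.$$

By Lemma 7, the translate $E_{v,\mathcal C}+t\Psi$ stays inside $K_{v,\mathcal C}$. For fixed $v$, the translates are therefore disjoint up to null sets. By (7) and the form of the Gaussian density,
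$$\Pr(E_{v,\mathcal C}+t\Psi)\ge e^{-Q^{20}}\Pr(E_{v,\mathcal C}).$$

The shift lowers $W(v,S)$ by $t$, which makes it negative. On the translate, unassigning $v$ strictly improves a best $k$-labeling that assigns it. Hence every maximizer for $M_k$ leaves $v$ unassigned. If $X$ counts the vertices that are unassigned in every maximizer, we conclude that
$$\mathbb EX\ge re^{-Q^{20}}/4.$$

**Step 4: Forming a new cluster.** If $\mathcal G$ holds and $X\ge s_0+P$, then these vertices contain a set of score at least $X^{3/2}/P$. Adding it as a cluster shows that $\mathrm{OPT}-M_k\ge X^{3/2}/P$. By Jensen's inequality and $\Pr(\mathcal G^c)\le1/n$,
$$\mathbb EX\le s_0+P+1+(P\Delta_k)^{2/3}.$$
Since $Q^{20}=o(L)$, we have $s_0+P+1\le3ne^{-L}\le re^{-Q^{20}}/8$. Therefore
$$\Delta_k\ge P^{-2}\big(e^{-Q^{20}}/8\big)^{3/2}\Delta\ge e^{-Q^{21}}\Delta.\qquad\square$$

### 3.5 The Main Theorem

We return to an arbitrary subgaussian law. Put $k_n=\lfloor\log n/(\log\log n)^{253}\rfloor$. We have not tried to optimize the exponents.

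**Theorem 9.** *With high probability, both of the following hold.*

*(a) For all $1\le k\le k_n$,*
$$\exp\big(-Ck\log^{252}(3k)\big)\le\frac{\mathrm{OPT}-\mathrm{OPT}_k}{n^{3/2}}\le Ce^{-k/2}.$$

*(b) Every optimal clustering has at most $(1+o(1))\log_2n$ clusters. More than $k_n$ of them have over $n^{9/10}$ vertices.*

By Lemma 1, $\mathrm{OPT}=\Theta(n^{3/2})$ with high probability, so (a) also describes the relative loss.

*Proof.* By (2), with high probability $\mathrm{OPT}$ and all of the values $\mathrm{OPT}_k$ and $M_k$ for $k\le k_n$ are within $n\log n$ of their means.

**Step 1: The lower bound in (a).** Choose $L=\lceil C_1k\log^{252}(3k)\rceil$ for a large constant $C_1$. Then $kQ^{21}\le L/2$. For large $n$ we also have $L\le\frac1{10}\log n$, uniformly in $k\le k_n$.

For Gaussian weights, Lemma 1 gives $\Delta_0\ge cn^{3/2}\ge e^{-L/2}n^{3/2}$. Applying Theorem 8 a total of $k$ times yields $\Delta_k\ge e^{-L}n^{3/2}\ge n^{7/5}$. There are at most $(n+1)^n$ relevant labelings, so by (3), changing the law changes this mean by $O(n^{4/3}\log n)$. With high probability,
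$$\mathrm{OPT}-\mathrm{OPT}_k\ge \mathrm{OPT}-M_k\ge\tfrac12e^{-L}n^{3/2}\ge\tfrac12n^{7/5}. \tag{8}$$

**Step 2: The upper bound in (a).** For bounded $k$, this follows from $\|W\|=O(\sqrt n)$. For larger $k$, apply Theorem 6 with $L=\lfloor k/2\rfloor$ and $\delta=1/10$. With probability at least $1/2$, an optimal clustering has at most $k-1$ clusters of size at least $s_0$. On the same event, by (4), merging all its other clusters into one loses at most
$$L^{77}s_0^{3/2}\le e^{-k/2}n^{3/2}.$$
By (2), the mean loss is at most $e^{-k/2}n^{3/2}+O(n)$. Concentration gives the claim.

**Step 3: The number of clusters.** Take $L=\lceil\log n\rceil$, so that $s_0=1$. Theorem 6, applied for every $\delta>0$, gives the upper bound in (b).

By Lemma 2 and (4), the clusters of size at most $n^{9/10}$ have total score at most $L^{77}n^{27/20}=o(n^{7/5})$. If at most $k_n$ clusters were larger, then unassigning the smaller ones would contradict (8) for $k=k_n$. $\square$

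## 4 Application to Community Detection

Let $A$ be the adjacency matrix of $G(n,p)$. The constant null model of [17] gives the pair $ij$ the score $A_{ij}-p$. Our lower bound extends to these scores even when the graph is sparse.

**Corollary 10.** *For every $k$ there are $\epsilon>0$ and $d_0$ such that, if $np(1-p)\ge d_0$, then with high probability the weights $A_{ij}-p$ satisfy $\mathrm{OPT}_k\le(1-\epsilon)\mathrm{OPT}$.*

*Proof.* For Gaussian weights, Theorem 9(a) and (2) give constants $K>k$ and $\eta>0$ such that, for large $n$,
$$\mathbb E(\mathrm{OPT}_K-\mathrm{OPT}_k)\ge3\eta n^{3/2}.$$
The norm bound also gives $\mathbb E\,\mathrm{OPT}_k\le Cn^{3/2}$.

Put $d=np(1-p)$, and divide the weights $A_{ij}-p$ by $\sqrt{p(1-p)}$. They then have variance $1$ and third absolute moment at most $\sqrt{n/d}$. By (3), the means of $\mathrm{OPT}_k$ and $\mathrm{OPT}_K$ differ from their Gaussian counterparts by $O_K(d^{-1/6}n^{3/2})$.

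For large $d_0$, (2) now shows that with high probability $\mathrm{OPT}-\mathrm{OPT}_k\ge\eta n^{3/2}$ and $\mathrm{OPT}_k\le2Cn^{3/2}$. We may take $\epsilon=\eta/(2C+\eta)$. $\square$

## 5 Related Work

Bansal, Blum, and Chawla [1] introduced correlation clustering, and Giotis and Guruswami [6] studied it with a fixed number of clusters. Joachims and Hopcroft [7] and Mathieu and Schudy [12] analyzed noisy instances with a planted partition. Merging clusters at random gives $\mathrm{OPT}_k\ge(1-1/k)\mathrm{OPT}+W(V)/k$. Versions of this argument appear in Charikar and Wirth [4] and, for modularity, in Dinh and Thai [5]. On random inputs, Theorem 9 replaces the loss $1/k$ by a rate that is exponential up to logarithmic factors in the exponent.

For modularity on $G(n,p)$, McDiarmid and Skerman [13] determined the order of the optimum, and Rybarczyk and Sulkowska [19] improved the constants. Conjecture 8.2 in the arXiv version of [13] states that one fixed $k$ attains a $1-\epsilon$ fraction of the modularity of $G(n,c/n)$ for every $\epsilon>0$, once $c$ is large. Corollary 10 refutes the corresponding statement for the constant null model. It makes no claim about the degree-corrected objective, whose scores are dependent and have zero row sums.

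For Gaussian weights, $\mathrm{OPT}_k$ is the ground-state energy of the $k$-color Potts spin glass. Panchenko [16] gave a variational formula for its free energy. The closest earlier structural result is due to Mourrat [14], who proved that color symmetry can break when there are at least 58 colors. Kim [8] proved that it is preserved at high temperature. Theorem 9 shows that the limiting ground-state energy never stabilizes as colors are added, and that its distance from the limit is $\exp(-k^{1+o(1)})$.

Several ingredients have earlier counterparts. Lemma 1 is a one-sided discrepancy bound in the spirit of Bollobás and Scott [2]. Lemma 3(a) adapts the stability argument of Palmer and Pond [15] for small local fields in spin glasses. The monotonicity used in Theorem 4 is the weighted analogue of Kleinberg's consistency property [9], and the exchange of $W_e$ with $W_e'$ is a discrete substitute for Gaussian integration by parts. Lemma 7 is a valid inequality for a partition polytope, a type of inequality studied by Grötschel and Wakabayashi [10] and Chopra and Rao [11].

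## 6 Conclusions

On pure noise, correlation clustering selects $(\log n)^{1+o(1)}$ clusters, and their benefit decays at a nearly exponential rate. A growing number of large clusters is therefore not, by itself, evidence of structure in the data.

Our bounds are asymptotic and have very large constants. They also leave a gap of a power of $\log\log n$. It remains open whether the number of clusters divided by $\log n$ converges to a positive constant.
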